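# Exponential Bounds for the Bias of Ridge-Type Akaike Criteria in Normal Multivariate Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Kubokawa derived an Akaike information criterion for normal multivariate regression with $n$ observations, $p$ responses and $k$ regressors, based on a ridge-type covariance estimator with ridge constant $c_n$. Their bias correction has a stated error of $O(n^{-\delta})$. It requires an overspecified candidate model, a limit of $p/n$ in $(0,1)$, and $c_n=O(n^{-\delta})$. We construct a criterion for the same Akaike information and bound its bias uniformly over all regression coefficients and all positive definite covariance matrices. For overspecified candidates with $k\le n/2$ and large $n$, the bias is at most $e^{-cn}$ in two cases: for every $c_n>0$ when $p/(n-k)$ is bounded by a constant below one, and for every $p$ when $c_n/p$ is bounded away from zero. When $p>n-k$ and $c_n$ is of order $p$, no criterion has worst-case bias below $e^{-Cn}$, so the exponent has the optimal order in that case. A second criterion attains the same exponential upper bounds for underspecified candidates, with $k$ replaced by the size of a correct full model.

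*Key words and phrases:* Akaike information criterion, Cayley identity, cross-validation, large dimension, minimax bias, multivariate linear regression model, ridge-type estimator.

## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses and $\widetilde X$ a fixed $n\times K$ matrix of rank $K<n$. We assume that the data follow

$$\text{Full Model:}\qquad Y=\widetilde X\beta_F+\mathsf E, \tag{1}$$

where the rows of $\mathsf E$ are independent $\mathcal N_p(0,\Sigma)$ vectors and $\Sigma$ is an unknown positive definite matrix. Keeping $k$ columns of $\widetilde X$ gives a matrix $X$ and the

$$\text{Candidate Model:}\qquad Y=X\beta+\mathsf E. \tag{2}$$

The candidate is *overspecified* if it contains the true distribution, and *underspecified* otherwise.

Let $\widehat\beta=(X'X)^{-1}X'Y$ and $S=(Y-X\widehat\beta)'(Y-X\widehat\beta)$. For large $p$ the matrix $S$ is ill conditioned or singular. Srivastava and Kubokawa (2010) therefore estimate $\Sigma$ by

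$$\widehat\Sigma_\lambda=n^{-1}(S+\hat\lambda I_p),\qquad \hat\lambda=c_n\,\mathrm{tr}\,S/(np), \tag{3}$$

with a constant $c_n>0$. Write $f$ for the normal density and $Y^*$ for an independent copy of $Y$. The *Akaike information* of the fitted candidate is

$$AI_\lambda=-2E\big[\log f(Y^*\mid X\widehat\beta,\widehat\Sigma_\lambda)\big]. \tag{4}$$

An information criterion in the sense of Akaike (1973) is an estimator of $AI_\lambda$ with small bias. This paper studies how small the bias can be.

For the maximum likelihood estimator, that is, for $c_n=0$ and $p<n-k-1$, Bedrick and Tsai (1994) gave a criterion that is exactly unbiased in overspecified models. Fujikoshi and Satoh (1997) treated underspecified models for fixed $p$, and Fujikoshi, Sakurai and Yanagihara (2014) studied the case in which $p/n$ has a limit below one. Ridge-type criteria for $p>n$ were obtained by Srivastava and Kubokawa (2008) for bounded $n$, and by Yamamura, Yanagihara and Srivastava (2010) for $n-k=O(p^\delta)$ with $0<\delta<1/3$. For the separate question of selection consistency, see Yanagihara, Wakaki and Fujikoshi (2015) and Oda (2020).

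The closest result is Theorem 2.1 of Srivastava and Kubokawa (2010). It assumes an overspecified candidate, a limit of $p/n$ in $(0,1)$, a finite limit of $\mathrm{tr}\,\Sigma/p$, and $c_n=O(n^{-\delta})$ with $\delta\ge0$. Its stated remainder is $O(n^{-\delta})$, which is only $O(1)$ for the choice $c_n=n/p$ used there. The proof expands in powers of $\hat\lambda S^{-1}$, so it does not apply to a singular $S$ or to a ridge comparable with the eigenvalues of $S$.

Random matrix theory covers such cases to first order for a nonrandom ridge parameter. See Ledoit and Péché (2011), and Stark and Dörnemann (2026), who approximate the relevant normalized trace with error $O_p(n^{-1})$ when $p\asymp n$ and $\|\Sigma\|$ is bounded. This trace enters (4) multiplied by a factor of order $n^2$, so those results do not give a vanishing bias.

We estimate the trace by extrapolating leave-$j$-out cross-validation to $j=0$. The device goes back to the generalized jackknife of Schucany, Gray and Owen (1971). Burman (1989) corrected the bias of cross-validation, and Yanagihara and Fujisawa (2012) obtained higher-order corrections in fixed dimension by combining leave-$j$-out criteria. Koltchinskii (2022) applied jackknife extrapolation to smooth functionals of a covariance operator whose effective rank is small relative to $n$. The bias of uncorrected cross-validation for $p\asymp n$ is studied by Zou, Rahnama Rad and Maleki (2026).

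Our contribution has two parts. The first is a bound on the extrapolation error that places no condition on $\Sigma$, permits $p>n$, allows the order of extrapolation to grow with $n$, and accounts for the randomness of $\hat\lambda$. The second is a lower bound on the bias of every criterion when $p>n-k$ and $c_n=O(p)$.

Section 2 gives the criterion, the lower bound and an extension to underspecified candidates. Section 3 contains the proofs, and Section 4 states what remains open. Auxiliary lemmas are in the Appendix.

## 2 Ridge-type criteria based on extrapolation

### 2.1 Extrapolated ridge-type AIC

In Sections 2.1 and 2.2 the candidate is overspecified. Put

$$m=n-k,\qquad \gamma=\frac{c_n}{np},\qquad G(A)=\{A+\gamma(\mathrm{tr}A)I_p\}^{-1},$$

so that $\widehat\Sigma_\lambda^{-1}=nG(S)$. The constant $\gamma$ is kept fixed when observations are deleted.

Let $Z=(z_1,\dots,z_m)'=Q'Y$, where the columns of $Q$ form an orthonormal basis of the orthogonal complement of the column space of $X$. The $z_i$ are independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\widehat\beta$. Define

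$$S_j=\sum_{i\le j}z_iz_i',\qquad \theta_j=E\big[\mathrm{tr}\{\Sigma G(S_j)\}\big].$$

Then $S=S_m$. Since $E[(\widehat\beta-\beta)'X'X(\widehat\beta-\beta)]=k\Sigma$, we have

$$AI_\lambda=np\log2\pi+nE[\log\det\widehat\Sigma_\lambda]+n(n+k)\theta_m. \tag{5}$$

It remains to estimate $\theta_m$.

For $j\ge1$, the statistic $CV_j=E[z_m'G(S_{m-j})z_m\mid S]$ is unbiased for $\theta_{m-j}$. Conditioning on $S$ amounts to averaging over the rotations $Z\mapsto OZ$, so $CV_j$ involves no unknown parameter. Explicitly, let $L$ be the diagonal matrix of eigenvalues of $ZZ'$, and let $V$ be uniform on the $m\times j$ matrices with orthonormal columns. Woodbury's formula gives

$$CV_j=\frac1jE_V\Big[\mathrm{tr}\big\{\big(V'(I_m+L/\lambda_V)^{-1}V\big)^{-1}\big\}\Big]-1,\qquad \lambda_V=\gamma(\mathrm{tr}L-\mathrm{tr}V'LV). \tag{6}$$

For an integer $r\ge1$, define

$$\widehat\theta^{(r)}=\sum_{j=1}^r(-1)^{j-1}\binom rjCV_j,\qquad
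AIC_\lambda^{(r)}=np\log2\pi+n\log\det\widehat\Sigma_\lambda+n(n+k)\widehat\theta^{(r)}. \tag{7}$$

The accuracy of this criterion is governed by the known quantity

$$N=\min\big\{m,\ \max\big(m-p,\ m\sqrt{\gamma m}\big)\big\}. \tag{8}$$

Suprema over $\Sigma$ below are taken over all positive definite matrices.

**Theorem 2.1** *There are absolute constants $C_0,c_0>0$ with the following property. For every overspecified candidate, every $p$, every $c_n>0$ and every integer $1\le r\le c_0N$,*

$$\sup_{\beta,\Sigma}\big|E[AIC_\lambda^{(r)}]-AI_\lambda\big|\le C_0n^2\Big(\frac mN\Big)^2\Big(\frac{C_0r}N\Big)^{(r+1)/2}. \tag{9}$$

*If $r=\lfloor c_0N\rfloor\ge1$, the right side is at most $C_0n^2(m/N)^2e^{-c_0N}$.*

Substituting lower bounds for $N$ gives the following rates.

**Corollary 2.1** *Assume that the candidate is overspecified and $k\le n/2$, and fix $\varepsilon>0$. The following statements hold uniformly in $\beta$ and $\Sigma$ for large $n$, with $c>0$ depending only on $\varepsilon$.*

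*(i) Suppose that $p\le(1-\varepsilon)m$ or that $c_n\ge\varepsilon p$. For $r=\lfloor c_0N\rfloor$, the absolute bias is at most $e^{-cn}$. For fixed $r$, it is $O(n^{(3-r)/2})$.*

*(ii) Suppose that $c_n=n/p$ and $p\le n/\varepsilon$. For $r=\lfloor c_0N\rfloor$, the absolute bias is at most $e^{-c\sqrt n}$.*

Indeed, $N\asymp n$ in (i), and $N\ge\min(m,m^{3/2}/p)$ in (ii). Part (i) contains the setting of Srivastava and Kubokawa (2010) with $k$ fixed or $o(n)$, without their conditions on $\Sigma$ and $c_n$. There $r=4$ already gives a vanishing bias. Part (ii) carries their choice of $c_n$ to $p=m$ and beyond.

The weights in (7) are large and alternate in sign. The next result shows that $\widehat\theta^{(r)}$ nevertheless stays close to the leave-one-out estimator. Here $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

**Theorem 2.2** *Under the conditions of Theorem 2.1,*

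$$\|\widehat\theta^{(r)}-CV_1\|_2\le C_0m^2/N^3,\qquad \|\widehat\theta^{(r)}-\theta_m\|_2\le C_0m^{5/2}/N^3. \tag{10}$$

When $N\asymp n$, these bounds are $O(n^{-1})$ and $O(n^{-1/2})$, uniformly in $r\le c_0N$. Replacing $E_V$ in (6) by a Monte Carlo average leaves Theorem 2.1 unchanged. Theorem 2.2 refers to the exact average.

### 2.2 A lower bound for all criteria

Let

$$\mathcal B=\inf_T\ \sup_{\beta,\Sigma}\big|E[T(Y)]-AI_\lambda\big|,$$

where $T$ ranges over all statistics that are integrable under every distribution in model (2). No restriction is placed on the variance of $T$.

**Theorem 2.3** *For each $\kappa>0$ there are positive constants $c,C,m_0$, depending only on $\kappa$, such that if $p>m\ge m_0$ and $0<c_n\le\kappa p$, then*

$$\mathcal B\ge\frac{c\,n^2}{\gamma m^9}\exp\{-Cm(\gamma m)^{1/3}\}. \tag{11}$$

Combining this with Corollary 2.1 determines the order of the exponent when $c_n\asymp p$.

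**Corollary 2.2** *Suppose that $k\le n/2$, $p>n-k$ and $\kappa^{-1}\le c_n/p\le\kappa$. Then $e^{-Cn}\le\mathcal B\le e^{-cn}$ for large $n$, where $c,C>0$ depend only on $\kappa$. The criterion (7) with $r=\lfloor c_0N\rfloor$ satisfies the upper bound.*

Theorem 2.3 also shows that some condition linking $c_n$ and $p$ is necessary. If $c_n=n/p$, $k\le n/2$, $n\to\infty$ and $p/n^{7/2}\to\infty$, then $\mathcal B\to\infty$.

### 2.3 An extension to underspecified models

We now assume only (1). **In this subsection and in Section 3.3, $m=n-K$**, and $N$ is given by (8) with this $m$.

Let $z_1,\dots,z_m$ be the residual coordinates of the full model, and define $S_j$ as before. Put $q=K-k$ and $U=(u_1,\dots,u_q)'=Q_1'Y$. Here $Q_1$ is an orthonormal basis of the part of the column space of $\widetilde X$ orthogonal to $X$. Then $S=S_m+U'U$. The vectors $u_a\sim\mathcal N_p(\mu_a,\Sigma)$ are independent of each other and of the $z_i$.

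Let $\Lambda_a(s,t)$ be the matrix $U'U$ with $u_a$ replaced by $u_a+sz_m+tz_{m-1}$. For $j\ge2$, put

$$\begin{aligned}\Gamma_j={}&(n+k-q)\,z_m'G(S_{m-j}+U'U)z_m\\&+\sum_{a=1}^q\frac{\partial^2}{\partial s\,\partial t}\Big[(su_a-z_m)'G\big(S_{m-j}+\Lambda_a(s,t)\big)(tu_a-z_{m-1})\Big]_{s=t=0}.\end{aligned}$$

The second term is a form of Stein's identity in which two held-out residual vectors stand in for $\Sigma$. Define

$$MAIC_\lambda^{(r)}=np\log2\pi+n\log\det\widehat\Sigma_\lambda+n\sum_{j=2}^{r+1}(-1)^j(j-1)\binom{r+1}jE[\Gamma_j\mid S_m,U]. \tag{12}$$

The conditional expectation is again an average over rotations of $Z$.

**Theorem 2.4** *Assume (1). For every candidate, every $p$, every $c_n>0$ and every integer $1\le r\le c_0N$,*

$$\sup_{\beta_F,\Sigma}\big|E[MAIC_\lambda^{(r)}]-AI_\lambda\big|\le C_0n^2\Big(\frac mN\Big)^2\Big(\frac{C_0r}N\Big)^{(r-1)/2}. \tag{13}$$

Thus, if $K\le n/2$, the two exponential bounds of Corollary 2.1 hold for (12) with $m=n-K$, however large the omitted coefficients are.

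## 3 Proofs of the main results

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The positive constants $c,C$ may change from line to line. They are absolute, except in Section 3.2, where they may depend on $\kappa$.

Two facts are used repeatedly. First, $G$ is decreasing for $\preceq$. Second, if $\chi$ is a convex combination of $\chi^2_\nu$ variables, Jensen's inequality gives

$$E[\chi^{-a}]\le(\nu-2a)^{-a}\qquad\text{for integers }1\le a<\nu/2. \tag{14}$$

This applies to $\chi=\mathrm{tr}S_\nu/\mathrm{tr}\Sigma$. In particular, $0\le\theta_\nu\le1/\{\gamma(\nu-2)\}$ for $\nu\ge3$.

### 3.1 Proofs of Theorems 2.1 and 2.2

Let $z_0,\dots,z_m$ be independent $\mathcal N_p(0,\Sigma)$ vectors, and fix a matrix $\Lambda\succeq0$. The present theorems need only $\Lambda=0$; the general case is used in Section 3.3. Put

$$S_*=\sum_{i=r+1}^mz_iz_i',\qquad G_*=G(\Lambda+S_*),\qquad Z_0=(z_0,\dots,z_r)',\qquad R=I_{r+1}+Z_0G_*Z_0',$$

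with the rows and columns of $R$ indexed by $0,\dots,r$. Define

$$\tau=R_{00},\qquad \zeta^2=\frac{\mathrm{tr}Z_0Z_0'}{\mathrm{tr}(\Lambda+S_*)},\qquad \rho=\max(\|R/\tau-I\|,\zeta),\qquad \xi=\min(16\rho,2).$$

For a vector $v$, consider the $r$-th difference

$$\mathcal D_r(v)=\sum_{x\in\{0,1\}^r}(-1)^{r-\sum x_j}\,v'G\Big(\Lambda+S_*+\sum_{j=1}^rx_jz_jz_j'\Big)v. \tag{15}$$

The first lemma is deterministic. It shows that this difference is small when $\zeta$ is small and $R$ is close to a multiple of the identity.

**Lemma 3.1** *We have $|\mathcal D_r(z_0)|\le\tau\xi^{r+1}$. For every $v$, we have $|\mathcal D_r(v)|\le24(v'G_*v)\xi^{r-1}$.*

**Proof.** Each quadratic form in (15) lies in $[0,v'G_*v]$. This proves both bounds when $\rho>1/8$, so assume $0<\rho\le1/8$.

Put $\lambda_*=\gamma\,\mathrm{tr}(\Lambda+S_*)$ and $a(x)=\sum_jx_j|z_j|^2/\mathrm{tr}(\Lambda+S_*)$. The ridge parameter in the term indexed by $x$ is $\lambda_*\{1+a(x)\}$, and $0\le a(x)\le\rho^2$. For complex $|w|\le1/(4\rho)$, let

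$$G_w=G_*^{1/2}\sum_{\ell\ge0}\{-w^2a(x)\lambda_*G_*\}^\ell G_*^{1/2},\qquad
\mathcal E=w(R/\tau-I)+\tau^{-1}Z_0(G_w-G_*)Z_0'.$$

We have $\|\lambda_*G_*\|\le1$, $|w^2a(x)|\le1/16$ and $\|Z_0G_*^{1/2}\|^2\le\|R\|\le9\tau/8$. With $\alpha=v'G_*v$ and $b=Z_0G_wv$, it follows that

$$\|\mathcal E\|\le\tfrac14+\tfrac98\cdot\tfrac1{15}<\tfrac12,\qquad |v'G_wv|\le2\alpha,\qquad |b|^2\le2\tau\alpha.$$

Let $P=\mathrm{diag}(0,x_1,\dots,x_r)$, and define

$$\Phi_1(w)=1+\sum_{h\ge0}(-1)^h[\mathcal E(P\mathcal E)^h]_{00},\qquad
\Phi_2(w)=v'G_wv-\tau^{-1}\sum_{h\ge0}(-1)^hb'P(\mathcal EP)^hb.$$

These functions are analytic on the disc, with $|\Phi_1|\le2$ and $|\Phi_2|\le6\alpha$. At $w=1$ we have $I+Z_0G_1Z_0'=\tau(I+\mathcal E)$. By Woodbury's formula, the quadratic form in (15) equals $\Phi_2(1)$. For $v=z_0$ it also equals $\tau\Phi_1(1)-1$.

Expand these expressions in monomials in $(w,x)$. Call the power of $w$ minus the degree in $x$ the *excess* of a monomial. The excess is at least $1$ in $\mathcal E$, at least $0$ in $G_w$ and $b$, and equal to $-1$ in $P$. It is therefore at least $1$ in $\Phi_1-1$ and at least $-1$ in $\Phi_2$.

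The alternating sum over $x$ annihilates polynomials of degree less than $r$. Hence only powers $w^\ell$ with $\ell\ge r+1$ survive in $\Phi_1$, and only those with $\ell\ge r-1$ survive in $\Phi_2$. Cauchy's estimate and $4\rho\le1/2$ now give

$$|\mathcal D_r(z_0)|\le2^r\cdot4\tau(4\rho)^{r+1},\qquad |\mathcal D_r(v)|\le2^r\cdot12\alpha(4\rho)^{r-1}.$$

These imply the assertions. ■

The second lemma shows that $\rho$ is typically small, whatever $\Sigma$ may be.

**Lemma 3.2** *If $N\ge40$ and $1\le r\le N/2$, then, uniformly in $\Lambda$ and $\Sigma$,*

$$\|\tau\|_4\le C(m/N)^2,\qquad \|\xi\|_{4(r+1)}\le C\sqrt{r/N}.$$

**Proof.** Put $B=\Sigma^{1/2}G_*\Sigma^{1/2}$. Then $R=I+\Xi B\Xi'$, where $\Xi$ is a standard normal matrix independent of $B$. Minkowski's inequality gives $\|\tau\|_4\le1+C\|\mathrm{tr}B\|_4$.

If $N=m-p$, we use $\mathrm{tr}B\le\mathrm{tr}(\Sigma S_*^{-1})$. This is a sum of $p$ variables distributed as $1/\chi^2_{m-r-p+1}$, so $\|\mathrm{tr}B\|_4\le Cm/N$. Otherwise $N\le m\sqrt{\gamma m}$. Then $\mathrm{tr}B\le\mathrm{tr}\Sigma/(\gamma\,\mathrm{tr}S_*)$ and (14) give $\|\mathrm{tr}B\|_4\le C/(\gamma m)\le C(m/N)^2$. This proves the first bound.

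The second bound follows by integrating the tail estimate

$$P\big(\xi>C\sqrt{t/N}\big)\le Ce^{-t},\qquad t\ge r+1, \tag{16}$$

which we now prove. Since $\xi\le2$, we may assume $t\le c_1N$ for a small absolute constant $c_1$. Each of the finitely many random bounds below fails with probability at most $Ce^{-t}$, and we work on the event where all of them hold.

By (24) in the Appendix, $\mathrm{tr}Z_0Z_0'\le5t\,\mathrm{tr}\Sigma$. By Lemma A.2, $\mathrm{tr}S_*\ge m\,\mathrm{tr}\Sigma/4$. Thus $\zeta^2\le Ct/m$.

Let $d=m+1$, $\bar Z=(z_0,\dots,z_m)'$ and $\bar\lambda=\gamma\,\mathrm{tr}(\Lambda+\bar Z'\bar Z)$. Put

$$\bar R=I+Z_0(\Lambda+S_*+\bar\lambda I)^{-1}Z_0',\qquad M=\{I_d+\bar Z(\Lambda+\bar\lambda I)^{-1}\bar Z'\}^{-1},\qquad D=\mathrm{tr}M.$$

Then $\bar R\preceq R\preceq(1+\zeta^2)\bar R$. By Woodbury's formula, $\bar R^{-1}$ is the leading $(r+1)\times(r+1)$ block of $M$.

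The law of $M$ is invariant under orthogonal conjugation. Hence, jointly with $D$, this block is distributed as

$$(\Xi_1\Xi_1')^{-1/2}\,\Xi_1M\Xi_1'\,(\Xi_1\Xi_1')^{-1/2},$$

where $\Xi_1$ is an independent $(r+1)\times d$ standard normal matrix. Apply Lemma A.1 to $M$ and to $I_d$. Since $\|M\|\le1$ and $D\le d$, we get

$$\|d\bar R^{-1}-DI\|\le C(\sqrt{tD}+t). \tag{17}$$

*Case $D\ge N/2$.* By (17), $\|(D/d)\bar R-I\|\le C\sqrt{t/N}$. The same bound holds for $R$, because $\zeta^2\le Ct/m$. Dividing by the $(0,0)$ entry gives $\rho\le C\sqrt{t/N}$.

*Case $D<N/2$.* We have $M\succeq\{I+\bar Z\bar Z'/(\gamma\,\mathrm{tr}\bar Z\bar Z')\}^{-1}$. Counting zero eigenvalues gives $D\ge d-p$, and Jensen's inequality gives $D\ge\gamma d^2/(1+\gamma d)$. This case can therefore occur only if $\gamma m<1$ and $N=m\sqrt{\gamma m}$. Lemma A.2 then yields

$$S_*+\gamma(\mathrm{tr}S_*)I\succeq\gamma m\{S_*+m^{-1}(\mathrm{tr}S_*)I\}\succeq c\gamma m^2\Sigma,$$

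so $\|B\|\le Cm/N^2$. On the other hand, (17) gives $\|d\bar R^{-1}\|\le CN$, so $\tau\ge\bar R_{00}\ge cm/N$. Together these imply $\|B\|\le C\tau/N$.

Put $\tau_1=1+\mathrm{tr}B$. By Lemma A.1,

$$\|R-\tau_1I\|\le C\big(\sqrt{t\tau_1\|B\|}+t\|B\|\big)\le C\big(\sqrt{\tau_1\tau t/N}+\tau t/N\big).$$

The $(0,0)$ entry of this inequality shows that $\tau_1\le C\tau$. Consequently $\|R-\tau I\|\le2\|R-\tau_1I\|\le C\tau\sqrt{t/N}$. This proves (16). ■

By the two lemmas and Hölder's inequality, for nonrandom $v$,

$$\|\mathcal D_r(z_0)\|_2\le C\Big(\frac mN\Big)^2\Big(\frac{Cr}N\Big)^{(r+1)/2},\qquad
E|\mathcal D_r(v)|\le24\|v'G_*v\|_2\Big(\frac{Cr}N\Big)^{(r-1)/2}. \tag{18}$$

If $N\ge80$, replacing $m$ by $m-1$ in (8), with $\gamma$ fixed, reduces $N$ by at most half. For $r\le N/4$, the bounds (18) therefore also hold for a sample of size $m-1$, with a larger $C$.

None of these constants depends on $c_0$. We choose $C_0$ large enough for all the estimates in this subsection and in Section 3.3. We then choose $c_0\le1/80$ with $C_0c_0\le e^{-2}$.

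To prove Theorem 2.1, take $\Lambda=0$. Then

$$\theta_m-E[\widehat\theta^{(r)}]=\sum_{j=0}^r(-1)^j\binom rj\theta_{m-j}=E[\mathcal D_r(z_0)].$$

The bound (9) follows from (5), (18) and $n(n+k)\le2n^2$. For $r=\lfloor c_0N\rfloor$, its last factor is at most $e^{-(r+1)}\le e^{-c_0N}$.

To prove Theorem 2.2, use Pascal's rule to write

$$\widehat\theta^{(s+1)}-\widehat\theta^{(s)}=\sum_{j=0}^s(-1)^j\binom sjCV_{j+1}.$$

By exchangeability, this is the conditional expectation given $S$ of the difference (15) of order $s$, formed from $z_1,\dots,z_{m-1}$ with $z_m$ in the role of $z_0$. Thus

$$\|\widehat\theta^{(r)}-CV_1\|_2\le C(m/N)^2\sum_{s=1}^{r-1}(Cs/N)^{(s+1)/2}\le Cm^2/N^3,$$

since $Cs/N\le1/4$ throughout the sum.

Next, $\mathrm{Var}(CV_1)\le\mathrm{Var}\{z_m'G(S_{m-1})z_m\}$. We split the latter variance by conditioning on $S_{m-1}$. For $r=1$, the entries $R_{00}$ and $R_{11}$ are independent and identically distributed given $S_*$, and $|R_{00}-R_{11}|\le\xi\max(R_{00},R_{11})$. By Lemma 3.2, the mean conditional variance is at most $C(m/N)^4/N$.

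By the inequality of Efron and Stein (1981) and (18), the variance of the conditional mean is at most

$$(m-1)E\big[\big(\mathrm{tr}\{\Sigma G(S_{m-1})\}-\mathrm{tr}\{\Sigma G(S_{m-2})\}\big)^2\big]\le Cm(m/N)^4/N^2.$$

Finally, $|\theta_{m-1}-\theta_m|\le Cm^2/N^3$ by (18). Combining these estimates gives (10). ■

### 3.2 Proof of Theorem 2.3

When $p>m$, the expectation of every statistic satisfies a differential equation. We show that $\theta_m$ violates this equation and bound the violation from below.

Put $d=m+1$. For a symmetric matrix variable $\Omega=(\omega_{ij})$, let $\partial$ be the matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial\omega_{ij}$.

By (5), it suffices to consider an integrable statistic $T$ with $b=\sup_{\beta,\Sigma}|E[T]-\theta_m|<\infty$ and to prove

$$b\ge c\gamma^{-1}m^{-9}\exp\{-Cm(\gamma m)^{1/3}\}. \tag{19}$$

*Step 1: the differential equation.* The data are equivalent to $Z$ together with the independent matrix $(X'X)^{1/2}\widehat\beta$. The latter has an arbitrary $k\times p$ mean $\mu$, and independent rows with covariance $\Sigma$. Their joint density $g$ satisfies the heat equation

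$$\big(\partial_\Sigma-\tfrac12\nabla_\mu'\nabla_\mu\big)g=\tfrac12\nabla_Z'\nabla_Z\,g.$$

All these operators commute. The leading $d\times d$ minor of $\nabla_Z'\nabla_Z$ vanishes, because $\nabla_Z$ has only $m$ rows. Hence the leading $d\times d$ minor of $\partial_\Sigma-\frac12\nabla_\mu'\nabla_\mu$ annihilates $g$. It also annihilates $u(\mu,\Sigma)=E[T]$, since derivatives may be taken under the integral in an exponential family with open parameter space.

Restrict to $\Sigma=\mathrm{diag}(\Omega,\eta I_{p-d})$ with $\eta>0$. Let $\varphi$ be smooth with compact support in the cone of positive definite $d\times d$ matrices. Let $\psi$ be a smooth, compactly supported probability density on $\mathbb R^{k\times p}$. Multiply the equation by $\varphi(\Omega)\ell^{-kp}\psi(\mu/\ell)$ and integrate by parts. Since $u$ is bounded, every term containing a derivative in $\mu$ tends to zero as $\ell\to\infty$. Using $|u-\theta_m|\le b$, we obtain

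$$\Big|\int\theta_m\,\det(\partial)\varphi\,d\Omega\Big|\le b\int|\det(\partial)\varphi|\,d\Omega. \tag{20}$$

Let $\eta\to0$. By dominated convergence, (20) holds with $\theta_m$ computed in dimension $d$ at covariance $\Omega$, with the same $\gamma$.

*Step 2: a test function.* Let $F$ and $\Psi=\det(\partial)F$ be as in Lemma A.4. By Woodbury's formula, $z_0'G(S_m)z_0$ is the value of $F$ at the Gram matrix of $z_0,\dots,z_m$. Thus $\theta_m=E[F(\Xi\Omega\Xi')]$ for a $d\times d$ standard normal matrix $\Xi$.

Let $\Xi_1$ consist of the last $m$ rows of $\Xi$, and put $H=\Xi_1\Xi_1'$ and $W_1=\Xi_1\Omega\Xi_1'$. The chain rule gives

$$\det(\partial_\Omega)F(\Xi\Omega\Xi')=(\det\Xi)^2\Psi(W_1).$$

Also $E[(\det\Xi)^2\mid\Xi_1]=\det H$. Integrating by parts for fixed $\Xi$ turns (20) into

$$\Big|\int\varphi(\Omega)E[\det H\ \Psi(W_1)]\,d\Omega\Big|\le b\int|\det(\partial)\varphi|\,d\Omega. \tag{21}$$

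Let $E_\nu$ and $P_\nu$ refer to the law of $H^{1/2}H_1H^{1/2}$, where $H$ and $H_1$ are independent $\mathcal W_m(I,\nu)$ matrices. The density of $\mathcal W_m(I,m+3)$ relative to $\mathcal W_m(I,m+1)$ is $\det H/(m+1)!$. Hence, for $\Omega\sim\mathcal W_d(I,d+2)$ and any function $h\ge0$,

$$E[\det H\ h(W_1)]=(m+1)!\,E_{m+3}[h],\qquad E_{m+3}\Big[\frac h{\det W_1}\Big]=\frac{E_{m+1}[h]}{\{(m+1)!\}^2}. \tag{22}$$

For $\nu\in\{m+1,m+3\}$, two applications of (14) give

$$E_\nu[(\mathrm{tr}W_1)^{-a}]\le(4/m^3)^a\qquad\text{for integers }1\le a\le m/4. \tag{23}$$

Write $\lambda=\gamma\,\mathrm{tr}W_1$. By Lemma A.4, $\det H\,|\Psi(W_1)|$ is bounded by a multiple of $\det H/(\lambda\det W_1)$. This bound decreases in $\Omega$, and it is integrable under the Wishart law by (22) and (23). In particular, the interchange of integrals leading to (21) is justified.

We now extend (21) to the density $\phi_{d+2}$ of $\mathcal W_d(I,d+2)$. Convolve $\phi_{d+2}$ with a smooth probability density compactly supported in the open cone. This does not increase $\int|\det(\partial)\phi_{d+2}|$. It produces a Schwartz function supported away from the boundary of the cone, to which (21) applies after a smooth cutoff at infinity. Then shrink the smoothing density to the origin, using the preceding bound for domination.

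By (22) and Lemma A.3, we conclude that

$$J:=(m+1)!\,E_{m+3}[\Psi]\le b\,2^{-d}\sqrt{d+1}.$$

*Step 3: a lower bound for $J$.* Let $\mathcal A=\{\|W_1\|\le\mathrm{tr}W_1/5\}$ and $\nu\in\{m+1,m+3\}$. By Lemma A.1, $\|W_1\|\le\|H\|\|H_1\|\le m^{12/5}$ except with probability at most $4e^{-cm^{6/5}}$. By (23) with $a=\lfloor m/4\rfloor$,

$$P_\nu(\mathrm{tr}W_1<5m^{12/5})\le(20m^{-3/5})^a.$$

Thus $P_\nu(\mathcal A^c)\le e^{-cm\log m}$ for large $m$.

Put $\lambda_1=4\gamma m(m+3)^2=4E_{m+3}[\lambda]$. A principal minor of $W_1$ of order $m-j$ has mean $\{(m+3)!/(j+3)!\}^2$ under $P_{m+3}$. Therefore

$$E_{m+3}[\det(W_1+\lambda_1I)]\le\{(m+3)!\}^2\sum_{j\ge0}\frac{(m\lambda_1)^j}{(j!)^3}\le\{(m+3)!\}^2e^{3(m\lambda_1)^{1/3}}.$$

By Markov's inequality, for large $m$ the following three events hold together with $P_{m+3}$-probability at least $1/4$: $\mathcal A$ occurs, $\lambda\le\lambda_1$, and $\det(W_1+\lambda_1I)$ is at most four times its mean. Lemma A.4 then gives

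$$E_{m+3}[\Psi1_{\mathcal A}]\ge\frac{m!}{2^m}\cdot\frac{c\exp\{-Cm(\gamma m)^{1/3}\}}{\gamma m^3\{(m+3)!\}^2}.$$

On the complement, Lemma A.4, (22), (23) and the Cauchy–Schwarz inequality give

$$E_{m+3}[|\Psi|1_{\mathcal A^c}]\le\frac{m!}{2^m}\cdot\frac{Ce^{-cm\log m}}{\gamma m^3\{(m+1)!\}^2}.$$

Since $\gamma m\le\kappa$, the second bound is less than half the first for $m\ge m_0(\kappa)$. It follows that

$$J\ge c\,2^{-m}\gamma^{-1}m^{-8}\exp\{-Cm(\gamma m)^{1/3}\}.$$

Together with Step 2, this proves (19). ■

### 3.3 Proof of Theorem 2.4

Define

$$f_j=E\Big[(n+k)\,\mathrm{tr}\{\Sigma G(S_j+U'U)\}+\sum_{a=1}^q\mu_a'G(S_j+U'U)\mu_a\Big].$$

The part of $\widetilde X\beta_F$ orthogonal to $X$ has cross-product matrix $\sum_a\mu_a\mu_a'$. The calculation leading to (5) therefore gives

$$AI_\lambda=np\log2\pi+nE[\log\det\widehat\Sigma_\lambda]+nf_m.$$

We first show that $E[\Gamma_j]=f_{m-j}$. The normal pair $(su_a-z_m,\ tu_a-z_{m-1})$ is uncorrelated with $u_a+sz_m+tz_{m-1}$. For $j\ge2$ it is therefore independent of $S_{m-j}+\Lambda_a(s,t)$. Its cross moment is $st(\mu_a\mu_a'+\Sigma)$. Hence the bracket in the definition of $\Gamma_j$ has mean

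$$st\,E\big[\mathrm{tr}\{(\mu_a\mu_a'+\Sigma)G(S_{m-j}+\Lambda_a(s,t))\}\big].$$

For $|s|,|t|\le1$, the derivatives of the bracket up to order two are bounded by a polynomial in $(U,z_m,z_{m-1})$ times $1+(\mathrm{tr}S_{m-j})^{-3}$. This is integrable by (14), so we may differentiate under the expectation. Summing over $a$ gives $E[\Gamma_j]=f_{m-j}$.

Write $\Delta f_j=f_j-f_{j-1}$. The polynomial identity

$$1-\sum_{j=2}^{r+1}(-1)^j(j-1)\binom{r+1}jy^j=(1-y)^r(1+ry)$$

shows that

$$AI_\lambda-E[MAIC_\lambda^{(r)}]=n(\Delta^rf_m+r\Delta^rf_{m-1}).$$

Condition on $U$ and use Section 3.1 with $\Lambda=U'U$. Then

$$\Delta^rf_m=(n+k)E[\mathcal D_r(z_0)]+\sum_aE[\mathcal D_r(\mu_a)].$$

Since $\Lambda\succeq u_au_a'$, we have $u_a'G_*u_a\le1$. It follows that

$$\mu_a'G_*\mu_a\le2+2(u_a-\mu_a)'G(S_*)(u_a-\mu_a).$$

The right side is distributed as $2\tau$ with $\Lambda=0$. By Lemma 3.2, its $L^2$ norm is at most $C(m/N)^2$, whatever $\mu_a$ may be. Applying (18) conditionally and averaging over $U$, we obtain

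$$|\Delta^rf_m|\le Cn(m/N)^2(Cr/N)^{(r-1)/2}.$$

The same bound holds for $\Delta^rf_{m-1}$. Since $r+1\le2^r$, this proves (13). ■

## 4 Concluding remarks

Under normal errors, extrapolated cross-validation estimates the ridge-type Akaike information with a bias that is exponentially small in $N$, up to polynomial factors and uniformly in the covariance matrix. In the setting of Srivastava and Kubokawa (2010), this replaces the remainder $O(n^{-\delta})$ by $e^{-cn}$. For overspecified candidates with $k\le n/2$, $p>n-k$ and $c_n\asymp p$, the order of this exponent cannot be improved.

The bounds do not match when $p>n-k$ and $c_n=o(p)$. For $k\le n/2$, the exponent is of order $n(c_n/p)^{1/2}$ in the upper bound and $n(c_n/p)^{1/3}$ in the lower bound, and we have not determined the true order. The lower bound uses ill-conditioned covariance matrices and does not cover $p\le n-k$.

We have not bounded the variance of (12) or evaluated the absolute constants. The results concern estimation of $AI_\lambda$; selection probabilities and numerical performance are not studied here.

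## A Appendix

We use Lemma 1 of Laurent and Massart (2000). Let $g_i$ be independent standard normal variables and $a_i\ge0$. Then, for $t>0$, each of the two inequalities

$$-2\Big(t\sum a_i^2\Big)^{1/2}\le\sum a_i(g_i^2-1)\le2\Big(t\sum a_i^2\Big)^{1/2}+2t\max a_i \tag{24}$$

fails with probability at most $e^{-t}$. The first lemma is a standard consequence.

**Lemma A.1** *Let $\Xi$ be a standard normal matrix with $s$ rows, and let $M\succeq0$ be nonrandom. For $t\ge s$, with probability at least $1-2e^{-t}$,*

$$\|\Xi M\Xi'-(\mathrm{tr}M)I_s\|\le C\big(\sqrt{t\|M\|\,\mathrm{tr}M}+t\|M\|\big).$$

**Proof.** The unit sphere has a $1/4$-net of at most $9^s$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Apply (24) at each point with $t+s\log9$ in place of $t$, and use $\mathrm{tr}M^2\le\|M\|\,\mathrm{tr}M$. ■

**Lemma A.2** *Let $S_*\sim\mathcal W_p(\Sigma,\ell)$ with $m/2\le\ell\le m$. With probability at least $1-Ce^{-cm}$,*

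$$\mathrm{tr}S_*\ge m\,\mathrm{tr}\Sigma/4\qquad\text{and}\qquad S_*+m^{-1}(\mathrm{tr}S_*)I\succeq cm\Sigma.$$

**Proof.** We may assume that $m$ is large. The first assertion follows from (24) with $t=\ell/16$.

Write $S_*=Z_*'Z_*$, and let $h=\lfloor c_1m\rfloor$ with $c_1$ small. Decompose $x=u+v$, where $u$ lies in the span of the leading $\min(h,p)$ eigenvectors of $\Sigma$ and $v$ is orthogonal to that span.

Lemma A.1 with $M=I_\ell$ and $t=h$ gives $|Z_*u|^2\ge\ell\,u'\Sigma u/2$ for all such $u$. The restriction of $\Sigma$ to the complementary subspace has norm at most $\mathrm{tr}\Sigma/h$. Lemma A.1 applied to this restriction, with $t=m$, gives $|Z_*v|^2\le C(\mathrm{tr}\Sigma)|v|^2$ for all such $v$. Hence

$$m\,x'\Sigma x\le4|Z_*u|^2+C(\mathrm{tr}\Sigma)|v|^2\le8|Z_*x|^2+C(\mathrm{tr}\Sigma)|x|^2.$$

Combining this with the first assertion proves the second. ■

Let $e_j(A)$ be the sum of the principal minors of $A$ of order $j$. The remaining lemmas use the symmetric Cayley identity of Gårding (1948); see Caracciolo, Sokal and Sportiello (2013, Theorem 2.2). Summed over principal minors, it states that for positive definite $A$,

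$$e_j(\partial)(\det A)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{j-1}2\big)(\det A)^se_j(A^{-1}). \tag{25}$$

**Lemma A.3** *Let $\phi_\nu$ be the density of $\mathcal W_d(I,\nu)$, extended by zero to all symmetric matrices. The distribution $\det(\partial)\phi_{d+2}$ is an integrable function, and $\int|\det(\partial)\phi_{d+2}|\le2^{-d}\sqrt{d+1}$.*

**Proof.** Put $A=I+2\Theta$, so that $\int e^{-\mathrm{tr}\Theta\Omega}\phi_\nu\,d\Omega=(\det A)^{-\nu/2}$. The Laplace transform of $\det(\partial)\phi_{d+2}$ is

$$\det\Theta\,(\det A)^{-d/2-1}=2^{-d}(\det A)^{-d/2}\sum_j(-1)^je_j(A^{-1}).$$

By (25), the transform of $e_j(\Omega)\phi_d$ is $\{d!/(d-j)!\}(\det A)^{-d/2}e_j(A^{-1})$. Therefore $\det(\partial)\phi_{d+2}=\pi_d\phi_d$, where

$$\pi_d(\Omega)=2^{-d}\sum_{j=0}^d(-1)^j\frac{(d-j)!}{d!}e_j(\Omega).$$

Only the term $j=d$ survives the operator $\det(\partial)$, and (25) gives $\det(\partial)\det\Omega=(d+1)!/2^d$. Integration by parts yields

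$$\int\pi_d^2\phi_d=(-1)^d\int\phi_{d+2}\det(\partial)\pi_d=4^{-d}(d+1).$$

The Cauchy–Schwarz inequality completes the proof. ■

**Lemma A.4** *For a positive definite matrix $W=\begin{pmatrix}w_{00}&w'\\w&W_1\end{pmatrix}$ of order $m+1$, put*

$$\lambda=\gamma\,\mathrm{tr}W_1,\qquad A=W_1+\lambda I_m,\qquad F(W)=(w_{00}-w'A^{-1}w)/\lambda.$$

*Assume $0<\gamma m\le\kappa$. Then $\det(\partial)F$ depends only on $W_1$ and has the form*

$$\Psi(W_1)=\frac{m!}{2^m}\cdot\frac{\sigma(W_1)}{\lambda\det A},\qquad |\sigma|\le e^{2(1+\kappa)}.$$

*If $m\ge m_0(\kappa)$ and $\|W_1\|\le\mathrm{tr}W_1/5$, then $\sigma(W_1)\ge16^{-1-\kappa}/2$.*

**Proof.** Let $\partial_1$ be the block of $\partial$ belonging to $W_1$. We have

$$\det(\partial)=\partial_{00}\det(\partial_1)-\tfrac14\nabla_w'\,\mathrm{adj}(\partial_1)\nabla_w.$$

Hence

$$\det(\partial)F=\det(\partial_1)\lambda^{-1}+\tfrac12\mathrm{tr}\{\mathrm{adj}(\partial_1)(A^{-1}/\lambda)\}.$$

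Treat $\lambda$ as a separate variable. Then $\partial_1=\partial_\circ+\gamma\partial_\lambda I$, where $\partial_\circ$ differentiates in $W_1$ at fixed $\lambda$. We use three identities:

$$A^{-1}=\partial_\circ\log\det A,\qquad
\mathrm{tr}\{\mathrm{adj}(\partial_1)\partial_\circ\}=\sum_{i=1}^mi\,e_i(\partial_\circ)(\gamma\partial_\lambda)^{m-i},$$

$$e_i(\partial_\circ)\log\det A=2^{1-i}(i-1)!\,e_i(A^{-1}).$$

The second is the derivative of $\det(t\partial_\circ+\gamma\partial_\lambda I)$ at $t=1$. The third is the derivative of (25) at $s=0$. Together they give

$$\Psi=\sum_{i=0}^m\frac{i!}{2^i}(\gamma\partial_\lambda)^{m-i}\frac{e_i(A^{-1})}\lambda.$$

Let $a_1,\dots,a_m$ be the eigenvalues of $A$, and put $y_i=\gamma a_i/\lambda$. Then $\sum y_i=1+\gamma m\le1+\kappa$. Carrying out the differentiation in $\lambda$ gives

$$\sigma=\sum_{j=0}^m(-2)^j\sum_{|\mathcal J|=j}\bar h_{\mathcal J}\prod_{i\in\mathcal J}y_i. \tag{26}$$

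Here $\mathcal J\subset\{1,\dots,m\}$, and $\bar h_{\mathcal J}$ is the average of the $\binom mj$ monomials of degree $j$ in the $m-j+1$ numbers $1$ and $\lambda/a_i$, $i\notin\mathcal J$. These numbers lie in $[0,1]$. The $j$-th term of (26) is therefore at most $\{2(1+\kappa)\}^j/j!$ in absolute value, which proves the bound on $|\sigma|$.

Put $\vartheta=m^{-1}\sum_i\lambda/a_i\in[0,1]$. For fixed $j$, the monomials with a repeated variable form a fraction $O(1/m)$ of the total. Thus $\bar h_{\mathcal J}=\vartheta^j+O(1/m)$, uniformly in $W_1$ and $\mathcal J$. The summable bound on the terms of (26) now shows that

$$\sigma-\prod_{i=1}^m(1-2\vartheta y_i)\longrightarrow0\qquad(m\to\infty),$$

uniformly in $W_1$ and in $0<\gamma m\le\kappa$.

If $\|W_1\|\le\mathrm{tr}W_1/5$ and $m\ge20\kappa$, then $y_i\le1/5+\gamma\le1/4$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the product is at least $16^{-1-\kappa}$. This proves the last assertion. ■
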